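\documentclass[oneside,10pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\NS}{NS}

\begin{document}

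\title{On Computable and Efficient Learning of Invariant Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that for continuous features, a bound on VC dimension yields a learning
algorithm as soon as the class shares the symmetries of the feature space. One
program, given no description of the class, agnostically learns every class on
$\R^n$ ($n\ge3$) that has VC dimension $d$ and is closed under rigid motions, in
time $n^{(2/\eps)^{O(1+d/n)}}$ under Gaussian features. If the class is closed
under affine maps and $d=O(n)$, the program learns it in polynomial time, for
each fixed $\eps$, under every isotropic log-concave distribution. We also show
that statistical query algorithms cannot achieve polynomial time once $d/n$ is
unbounded, and that without symmetry there may be no computable learner with a
computable sample function.
\end{abstract}

\maketitle
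\tableofcontents

\section{Introduction}

Finite VC dimension guarantees that a hypothesis class can be learned from few
examples \cite{Blumer}. It does not supply a program that does the learning,
much less one that is efficient in the sense of \cite{Valiant}. Ackerman,
Asilis, Di, Freer, and Tristan \cite{AADFT} studied this gap for features in a
computable metric space. For a computably presented class, they showed that
empirical risk can be minimized computably in the realizable case and by a
passage to the limit in the agnostic case. They also constructed classes of VC
dimension $1$ whose proper agnostic learners, together with their sample
functions, compute the halting problem.

Those classes are built from halting computations and make no use of the
geometry of the features. The classes one usually meets on $\R^n$, such as
halfspaces, balls, polytopes, and networks with a fully connected first layer,
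have no preferred position or orientation. We prove that this property alone
closes the gap between measurable and computable learners, for broad families of
feature distributions. When the VC dimension is linear in $n$, it also gives a
polynomial-time learner at every fixed accuracy.

Let $n\ge3$, let $\cH$ be a class of Borel hypotheses of VC dimension at most
$d$, and put $K=1+d/n$. We assume nothing about the shape or computability of
the hypotheses. A single improper learner, polynomial regression on rounded
features, achieves excess error $\eps$ under arbitrary label noise in each of
the following settings (Theorem~\ref{thm:main}).
\begin{itemize}
\item If $\cH$ is closed under rotations of $S^{n-1}$ and the features are
uniform, or under rigid motions of $\R^n$ and the features are Gaussian, it
takes time $n^{(2/\eps)^{O(K)}}$. For fixed $n$ and $d$, the time is polynomial
in $1/\eps$.
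\item If $\cH$ is closed under affine maps, it takes time $n^{O_{K,\eps}(1)}$
under every isotropic log-concave distribution, and more generally whenever the
projections of the features have bounded densities and exponential tails.
\end{itemize}
On the sphere we obtain more: if a rotation invariant class can be learned from
$O(n)$ noiseless uniform examples by any learner whatsoever, then it can be
agnostically learned in polynomial time (Theorem~\ref{thm:samples}).

The main ingredient is a dimension-free regularity theorem. Every member of a
class closed under rigid motions has Gaussian noise sensitivity
\[
\NS_\theta(h)\le C\,\theta^{\,c/K}
\]
at angle $\theta$, with absolute constants $c,C>0$ (Theorem~\ref{thm:noise}).
The VC bound provides a set of rotations of measure $\eps^{O(d)}$ that nearly
fix $h$. We show that if $h$ had much weight at high degree, then each such
rotation would have to pass many unlikely tests, posed on mutually orthogonal
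subspaces. A Brascamp--Lieb inequality shows that too few rotations can do so.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim}
collects the facts we need. Section~\ref{sec:notions} defines the classes, the
distributions, and the learner. Section~\ref{sec:regularity} proves the
regularity theorems. Section~\ref{sec:bounds} derives the learning guarantees
and shows that neither the symmetry nor the linear bound on VC dimension can be
removed, the latter for statistical query algorithms.

\subsection{Related work}\label{sec:related}

Computable PAC learning over $\N$ was introduced in \cite{Agarwal}. Finite VC
dimension does not suffice even for improper computable learning
\cite{Sterkenburg}; the exact condition is finiteness of an effective VC
dimension \cite{DelleRose}, which can exceed the ordinary one by any amount
\cite{KK}. The work closest to ours in motivation is \cite{HTA}. It shows, under
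mild assumptions, that classes on $\N$ that are natural in the sense of
relativizing on a cone of Turing degrees are computably learnable. Our condition
is geometric instead, and it gives one learner for all classes, with explicit
time bounds.

The regression algorithm is due to \cite{KKMS}, who analyzed it for halfspaces.
It was applied to sets of bounded Gaussian surface area in \cite{KOS}, to
functions of a few halfspaces under log-concave and smoothed distributions in
\cite{KM}, and to concepts of low intrinsic dimension in a smoothed model in
\cite{CKKMS,KW}. All of these start from information about the form, boundary,
or intrinsic dimension of the hypotheses. To our knowledge, no earlier result
obtains dimension-free polynomial approximation from VC dimension and symmetry
alone.

The use of Haussler's packing bound to produce many approximate symmetries of a
set comes from arithmetic regularity lemmas for sets of bounded VC dimension
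\cite{AFZ,CPT}. Combining it with Gowers's quasirandomness argument
\cite{Gowers} gives the easy case of Theorem~\ref{thm:degree}, but only a degree
bound larger than $n$, and hence exponential time. The spectral gap of
\cite[Theorem~2.1]{EKLM} applies to subsets of $\SO(n)$ of measure $e^{-cn}$
with $c$ small, whereas we need every constant in the exponent. Rotation orbits
have been used to prove lower bounds for equivariant learners in \cite{LZA,AB}.
Sampling a function on a random subsphere is a theme of \cite{KR}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge3$, $d\ge1$, and $K=1+d/n$. The letters $c$ and $C$ denote
positive absolute constants, which may change between occurrences. We write
$\sigma$ for the uniform distribution on $S^{n-1}$, $\gamma$ for the standard
Gaussian distribution on $\R^n$, $\mu$ for the Haar probability measure on
$\SO(n)$, and $\pi_V$ for the orthogonal projection onto a subspace $V$. Norms
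of functions are $L^2$ norms.

\subsection{Harmonic analysis}

For the following facts, see \cite{AH}. Each $f\in L^2(\sigma)$ is an orthogonal
sum $\sum_j f_j$, where $f_j$ lies in the space $\mathbb H_j$ of homogeneous
harmonic polynomials of degree $j$. We put $\Pi_kf=\sum_{j\le k}f_j$. One has
\[
\dim\mathbb H_j\ge\tbinom{j+n-2}{n-2}\ge(j/n)^{n-2},
\qquad \|\nabla f_j\|^2=j(2j+n-2)\|f_j\|^2 .
\]
The $\mathbb H_j$ are inequivalent absolutely irreducible representations of
$\SO(n)$, so Schur orthogonality gives
\begin{equation}\label{eq:schur}
\int\ip{u\circ g}{f}^2\,d\mu(g)=\sum_j\frac{\|u_j\|^2\|f_j\|^2}{\dim\mathbb H_j}.
\end{equation}
Let $P_j$ be the Gegenbauer polynomial of degree $j$ for $S^{n-1}$, normalized
by $P_j(1)=1$. For unit vectors $x,y$,
\begin{equation}\label{eq:pair}
\int f(gx)f(gy)\,d\mu(g)=\sum_j\|f_j\|^2P_j(\ip xy).
\end{equation}
Laplace's formula states that $P_j(t)=\E(t+i\tau\sqrt{1-t^2})^j$, where $\tau$ is
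a coordinate of a uniform point of $S^{n-2}$. Hence
\begin{equation}\label{eq:laplace}
|P_j(t)|\le\E\bigl(1-(1-t^2)(1-\tau^2)\bigr)^{j/2}.
\end{equation}

On a Gaussian space, $f_j$ denotes the Hermite component of degree $j$. If
$x,y$ are jointly Gaussian standard vectors whose cross-covariance has operator
norm at most $\rho$, then
\begin{equation}\label{eq:hermite}
|\E f(x)f(y)|\le\sum_j\rho^j\|f_j\|^2,
\end{equation}
with equality when the cross-covariance is $\rho I$ \cite[Chapter~4]{Janson}.
The \textbf{noise sensitivity} of $h\colon\R^n\to\{0,1\}$ at angle
$\theta\in(0,1]$ is
\[
\NS_\theta(h)=\Pr\bigl(h(x)\ne h(x\cos\theta+z\sin\theta)\bigr)
=2\sum_j(1-\cos^j\theta)\|h_j\|^2,
\]
where $x,z\sim\gamma$ are independent.

The next lemma is a Brascamp--Lieb inequality of \cite{BCLM}, which builds on
\cite{CLL}. We recall its short proof.

\begin{lemma}\label{lem:BL}
Let $E_1,\dots,E_m$ be mutually orthogonal subspaces of $\R^n$, and let
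$\phi_i\colon\SO(n)\to[1,\infty)$ be bounded Borel functions such that
$\phi_i(g)$ depends only on the restriction of $g$ to $E_i$. Then
$\int\prod_i\phi_i\,d\mu\le\prod_i\|\phi_i\|$.
\end{lemma}

\begin{proof}
We may assume that each $E_i$ is spanned by coordinate vectors. Let $X_{ab}$ be
the left-invariant vector field generating rotation in the $(a,b)$ coordinate
plane, and let $\Delta=\sum_{a<b}X_{ab}^2$. For $t>0$ write
$e^{t\Delta}(\phi_i^2)=e^{2v_i}$ and $v=\sum_iv_i$. Then
$\partial_tv_i=\Delta v_i+2|\nabla v_i|^2$, so integration by parts gives
\[
\frac{d}{dt}\int e^v\,d\mu=\int\Bigl(2\sum_i|\nabla v_i|^2-|\nabla v|^2\Bigr)e^v\,d\mu .
\]
Since $\Delta$ commutes with right translations, $v_i$ still depends only on the
restriction to $E_i$. So for each $a,b$, at most two of the $X_{ab}v_i$ are
nonzero, and the integrand is nonnegative. The two sides of the claim are the
limits of $\int e^v\,d\mu$ as $t\to0$ and as $t\to\infty$.
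\end{proof}

\subsection{Learning theory}

We use the framework of \cite{AADFT}. A \textbf{hypothesis} is a Borel function
with values in $\{0,1\}$. Its error under a distribution $\cD$ on labeled
examples is $L_\cD(h)=\Pr_{(x,y)\sim\cD}(h(x)\ne y)$. A \textbf{learner} on a
domain $\cX$ is a Borel map $A\colon(\cX\times\{0,1\})^{<\omega}\times\cX\to\{0,1\}$.
It \textbf{agnostically learns} $\cH$ over a family of feature distributions,
with \textbf{sample function} $m(\eps,\delta)$, if
\[
\Pr_{S\sim\cD^m}\Bigl(L_\cD\bigl(A(S,\cdot)\bigr)\le\inf_{h\in\cH}L_\cD(h)+\eps\Bigr)\ge1-\delta
\]
whenever $m\ge m(\eps,\delta)$ and the feature marginal of $\cD$ lies in the
family. The labels are unrestricted.

A computable function from a connected space to $\{0,1\}$ is constant, so, as in
\cite{AADFT}, we delete a null set. Let $\cX_n=(\R\setminus\Q)^n$, a computable
metric space with the rational points as ideal points. A \textbf{computable
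learner} is a learner on $\cX_n$ that is computable on all inputs. Every feature
distribution below gives $\cX_n$ full measure. We write $[x]_b$ for the result
of rounding each coordinate of $x$ down to a multiple of $2^{-b}$; this map is
computable on $\cX_n$.

We need three standard results. Call a set of hypotheses
\textbf{$\eta$-separated} under a distribution if any two of its members
disagree with probability at least $\eta$.

\begin{lemma}[\cite{Haussler}]\label{lem:haussler}
Let $0<\eta\le1$. Under any distribution, an $\eta$-separated subset of a class
of VC dimension at most $d$ has size at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$.
\end{lemma}

\begin{lemma}[\cite{BI}]\label{lem:BI}
Fix a feature distribution. Suppose that for every $h\in\cH$, a learner given
$m$ examples labeled by $h$ has error less than $\eta/2$ with probability at
least $1/2$. Then every $\eta$-separated subset of $\cH$ has size at most
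$2^{m+1}$.
\end{lemma}

\begin{lemma}[{\cite[Theorem~6.8]{UML}}]\label{lem:uniform}
Consider a class of VC dimension $v$ on a countable domain. With probability at
least $1-\delta$, the true and empirical errors of all its members on $m$
examples differ by at most $C\sqrt{(v+\log(2/\delta))/m}$.
\end{lemma}

\section{Notions of invariant learning theory}\label{sec:notions}

\begin{definition}
A class $\cH$ on $S^{n-1}$ is \textbf{rotation invariant} if $h\circ g\in\cH$
for all $h\in\cH$ and $g\in\SO(n)$. A class on $\R^n$ is \textbf{motion
invariant} if it is closed under composition with rotations and translations,
and \textbf{affine invariant} if it is closed under composition with all
invertible affine maps.
\end{definition}

Distributions on the line with bounded density are considered in
\cite[Section~3.3]{AADFT}. We use the following version in high dimension.

\begin{definition}
Let $M\ge1$. The distribution of a random vector $x\in\R^n$ is
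\textbf{$M$-regular} if
\begin{enumerate}
\item[(i)] $\E\exp(|\ip ux|/M)\le2$ for every unit vector $u$, and
\item[(ii)] for every subspace $V$ of dimension $r\ge1$, the vector $\pi_Vx$ has
a density bounded by $(Mr)^r$.
\end{enumerate}
\end{definition}

Our learner is the $L^1$ regression of \cite{KKMS}, with the degree and
precision determined by the sample size.

\begin{algorithm}[The learner $A_{\mathrm{reg}}$]
Given examples $(x_1,y_1),\dots,(x_m,y_m)$ and a test point $x$, output $0$ if
$m=0$. Otherwise:
\begin{enumerate}
\item Let $k$ be the largest integer with $\binom{n+k}{k}\le\sqrt m$.
\item By linear programming, find a polynomial $q$ of degree at most $k$ that
minimizes $\sum_i|q([x_i]_m)-y_i|$.
\item Find a rational $t$ minimizing the empirical error of
$\one[q([\,\cdot\,]_m)>t]$, and output $\one[q([x]_m)>t]$.
\end{enumerate}
\end{algorithm}

After the rounding, all arithmetic is rational. So $A_{\mathrm{reg}}$ is a
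computable learner, and its running time is polynomial in $m$, $n$, and the bit
length of the integer parts of the features. It will succeed whenever the
following condition holds.

\begin{definition}
A class $\cH$ is \textbf{$(k,\eps)$-approximable} over a distribution $\nu$ if
for every $h\in\cH$ and every integer $b\ge n+k$ there is a polynomial $p$ of
degree at most $k$ with $\E_{x\sim\nu}\bigl(h(x)-p([x]_b)\bigr)^2\le\eps^2$.
\end{definition}

\subsection{Examples}

\begin{example}
Boolean combinations of a bounded number of halfspaces form an affine invariant
class with $d=O(n)$. So do fully connected networks with a bounded number of
non-input units, a fixed piecewise polynomial activation, and arbitrary real
weights \cite{BHLM}. Boolean combinations of a bounded number of balls form a
motion invariant class with $d=O(n)$.
\end{example}

\begin{example}
The balls of a fixed noncomputable radius form a motion invariant class. None of
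them has an indicator that is computable on $\cX_n$, since its volume would then
be computable. A computable learner for this class must therefore be improper.
\end{example}

\begin{example}\label{ex:regular}
There is an absolute $M$ such that every log-concave distribution with mean of
norm at most $1$ and covariance between $I/2$ and $2I$ is $M$-regular. Indeed,
projections preserve log-concavity, and an isotropic log-concave density on
$\R^r$ is at most $2^{8r}r^{r/2}$ and has uniformly exponential tails in each
direction \cite[Section~5]{LV}. Also, if $x$ satisfies (i) alone,
$z\sim\gamma$ is independent of $x$, and $0<s\le1$, then $x+sz$ is
$C(M+1/s)$-regular.
\end{example}

\section{Regularity of invariant classes}\label{sec:regularity}

\subsection{Rotations}

We first show that a bounded function with many approximate symmetries has low
degree.

\begin{theorem}\label{thm:degree}
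Let $f\colon S^{n-1}\to[0,1]$ be Borel and let $0<\eps\le1$. Suppose that
\[
\Gamma=\{g\in\SO(n):\|f\circ g-f\|\le\eps\}
\]
has measure at least $1/N$. Then $\|f-\Pi_kf\|\le2\eps$ for every integer
$k\ge70\,\eps^{-2}N^{32/n}$.
\end{theorem}

\begin{proof}
Put $u=f-\Pi_kf$ and $a=\|u\|$, and suppose that $a>2\eps$. Let
$r=\lceil16/\eps^2\rceil$, so that $16\le r\le17/\eps^2$ and $k>4rN^{32/n}$. We
will contradict the last inequality. Since $\ip uf=a^2$, every $g\in\Gamma$
satisfies
\begin{equation}\label{eq:corr}
\ip{u\circ g}{f}\ge\ip{u\circ g}{f\circ g}-a\eps\ge a^2/2 .
\end{equation}

Suppose first that $n\le r$. By \eqref{eq:schur} and \eqref{eq:corr},
\[
\frac{a^4}{4N}\le\sum_{j>k}\frac{\|f_j\|^4}{\dim\mathbb H_j}\le a^4(n/k)^{n-2}.
\]
So $k\le n(4N)^{1/(n-2)}\le4rN^{3/n}$, a contradiction.

Now suppose that $n>r$. For a subspace $E$ of dimension $r$, let $\sigma_E$ be
the uniform distribution on its unit sphere, and define
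\[
Z_E(g)=\int u(gx)f(x)\,d\sigma_E(x).
\]
Say that $g$ \emph{passes} $E$ if $Z_E(g)\ge a^2/4$. This depends only on the
restriction of $g$ to $E$. Below, $t$ is the inner product of two independent
uniform points of $S^{r-1}$, and $\tau$ is as in \eqref{eq:laplace} and
independent of $t$.

\emph{Step 1: each $g\in\Gamma$ passes a uniformly random $E$ with probability
at least $1/2$.} Let $q=(u\circ g)f$, so $\|q\|\le a$. The mean of $Z_E(g)$ over
$E$ is $\int q\,d\sigma\ge a^2/2$. By \eqref{eq:pair}, its variance is
$\sum_{j\ge1}\|q_j\|^2\,\E P_j(t)$. We have $\E P_1(t)=0$, and for $j\ge2$,
\eqref{eq:laplace} gives
\[
\E|P_j(t)|\le\E t^2+\E\tau^2=\frac1r+\frac1{n-1}\le\frac2r .
\]
So the variance is at most $2a^2/r$. By Chebyshev's inequality, $g$ fails with
probability at most $32/(ra^2)\le1/2$.

\emph{Step 2: for each $E$, the rotations that pass $E$ have measure at most
$3(r/k)^{r/4}$.} By \eqref{eq:pair}, \eqref{eq:laplace}, and $|f|\le1$,
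\[
\int Z_E^2\,d\mu\le\sum_{j>k}\|f_j\|^2\,\E|P_j(t)|
\le a^2\,\E\exp\Bigl(-\frac k2(1-t^2)(1-\tau^2)\Bigr).
\]
The variable $1-t^2$ has distribution $\mathrm{Beta}(\frac{r-1}2,\frac12)$,
which stochastically dominates $\mathrm{Beta}(\frac{r-1}2,1)$. Therefore
$\E(1-t^2)^{-r/4}\le2(r-1)/(r-2)\le3$. The same bound holds for $\tau$, because
$n-1\ge r$. Using $e^{-y}\le(r/(4y))^{r/4}$ for $y>0$, we obtain
$\int Z_E^2\,d\mu\le9a^2(r/(2k))^{r/4}$. By Markov's inequality and
$a^{-2}\le r/64$, the measure in question is at most
\[
144\,a^{-2}\Bigl(\frac r{2k}\Bigr)^{r/4}
\le\frac94\,r\,2^{-r/4}\Bigl(\frac rk\Bigr)^{r/4}\le3\Bigl(\frac rk\Bigr)^{r/4}.
\]

\emph{Step 3: combining the tests.} Let $m=\lfloor n/r\rfloor\ge n/(2r)$, and let
$E_1,\dots,E_m$ be a uniformly random system of mutually orthogonal
$r$-dimensional subspaces. Let $J(g)$ be the number of them that $g$ passes, and
put $\lambda=(k/r)^{r/8}\ge1$. Define $\phi_i(g)$ to be $\lambda$ if $g$ passes
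$E_i$ and $1$ otherwise. By Step~2, $\|\phi_i\|^2\le4$. Lemma~\ref{lem:BL} then
gives
\[
\int\lambda^{J(g)}\,d\mu(g)\le2^m
\]
for every system. By Step~1 and Jensen's inequality, for each $g\in\Gamma$ the
average of $\lambda^{J(g)}$ over the system is at least $\lambda^{m/2}$. Hence
$\lambda^{m/2}\le2^mN$, and so $\lambda\le4N^{4r/n}$. This means that
$k\le4^{8/r}rN^{32/n}\le2rN^{32/n}$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:sphere}
Let $\cH$ be rotation invariant, let $0<\eps\le1$, and suppose that its
$(\eps^2/2)$-separated subsets under $\sigma$ have size at most $N$. Then
$\|h-\Pi_kh\|\le2\eps$ for all $h\in\cH$ and $k\ge70\,\eps^{-2}N^{32/n}$. If
$\cH$ has VC dimension at most $d$, this holds for all $k\ge(2/\eps)^{CK}$.
\end{corollary}

\begin{proof}
Fix a maximal separated subset. Each $h\circ g$ disagrees with one of its
members with probability less than $\eps^2/2$. So there is a Borel set
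$\Gamma_0$ of measure at least $1/N$ on which the same member works. For
$g,g_0\in\Gamma_0$ we have
$\|h\circ gg_0^{-1}-h\|^2=\sigma(h\circ g\ne h\circ g_0)\le\eps^2$. Now apply
Theorem~\ref{thm:degree}. For the last claim, Lemma~\ref{lem:haussler} allows
$N=(60/\eps^2)^d$.
\end{proof}

\subsection{Rigid motions}

Rotations about the origin say nothing about how a hypothesis on $\R^n$ varies
with $|x|$. We control this by applying Corollary~\ref{cor:sphere} on spheres
with random centers.

\begin{theorem}\label{thm:noise}
Let $\cH$ be motion invariant with VC dimension at most $d$. Then every
$h\in\cH$ satisfies
\[
\NS_\theta(h)\le C\theta^{c/K}\qquad(0<\theta\le1).
\]
Consequently, for $0<\eps\le1$, it is within $\eps$ in $L^2(\gamma)$ of a
polynomial of degree at most $(2/\eps)^{CK}$.
\end{theorem}

\begin{proof}
Let $0<\eps<1$, and let $k=\lceil(2/\eps)^{CK}\rceil$ be as in
Corollary~\ref{cor:sphere}. For $o\in\R^n$ and $R>0$, the functions
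$y\mapsto h(o+Ry)$ with $h\in\cH$ form a rotation invariant class on $S^{n-1}$
of VC dimension at most $d$. Let $f$ be one of them, and let $(y,y')$ be a
uniformly rotated pair of unit vectors at angle $\varphi$. The function
$P_j(\cos\varphi)$ is an even trigonometric polynomial of degree $j$ bounded by
$1$, so $1-P_j(\cos\varphi)\le j^2\varphi^2/2$ by Bernstein's inequality. By
\eqref{eq:pair},
\begin{equation}\label{eq:sphereNS}
\Pr\bigl(f(y)\ne f(y')\bigr)=2\sum_j\|f_j\|^2\bigl(1-P_j(\cos\varphi)\bigr)
\le\min\{1,\,16\eps^2+k^2\varphi^2\}\le16\eps^2+k\varphi .
\end{equation}

The pair defining $\NS_\theta$ is distributed as $(w+v,w-v)$, where
$w\sim N(0,\alpha^2I)$ and $v\sim N(0,\beta^2I)$ are independent,
$\alpha=\cos(\theta/2)$, and $\beta=\sin(\theta/2)$. Given $v$, let $z$ be a
centered Gaussian vector in $v^\perp$ with variance $\eps^2\alpha^2$ in each
direction. Let $o\sim N(0,(1-\eps^2)\alpha^2I)$ be independent of $(v,z)$.
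Given $v$, the laws of $o+z$ and $w$ differ only in their variance along $v$.
The density of $w$ is at least $\sqrt{1-\eps^2}$ times that of $o+z$, so their
total variation distance is at most $\eps^2$. Hence
\[
\NS_\theta(h)\le\eps^2+\Pr\bigl(h(o+z+v)\ne h(o+z-v)\bigr).
\]

The pair $(z+v,z-v)$ is independent of $o$ and has a rotation invariant law. Its
two vectors have a common length $R$, and the angle between them satisfies
$\varphi\le2|v|/|z|$. The lengths $|v|$ and $|z|$ are independent multiples of
chi variables, and $\E\chi_n\cdot\E\chi_{n-1}^{-1}=(n-1)/(n-2)\le2$. Therefore
$\E\varphi\le4\beta/(\eps\alpha)\le4\theta/\eps$. Conditioning on
$(o,R,\varphi)$ and applying \eqref{eq:sphereNS} gives
\[
\NS_\theta(h)\le17\eps^2+4k\theta/\eps .
\]
For a suitable absolute $C_1$, the last term is at most $\eps^2$ when
$\eps=2\theta^{1/(C_1K)}$. This proves $\NS_\theta(h)\le72\,\theta^{2/(C_1K)}$ if
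that value of $\eps$ is below $1$, and otherwise the bound is trivial.

Finally, $\cos^j\theta\le e^{-j\theta^2/2}\le1/2$ for $j\ge2/\theta^2$. So
$\sum_{j\ge2/\theta^2}\|h_j\|^2\le\NS_\theta(h)$, which gives the second claim.
\end{proof}

It remains to account for rounding. We write $\nu\le M\nu_0$ when $\nu$ has
density at most $M$ with respect to $\nu_0$.

\begin{lemma}\label{lem:round}
Let $\nu_0$ be $\sigma$ or $\gamma$, let $\nu\le M\nu_0$, let $0<\eps\le1$, and
let $k\ge40\sqrt M/\eps$. If every $h\in\cH$ is within $\eps/(2\sqrt M)$ in
$L^2(\nu_0)$ of a polynomial of degree at most $k$, then $\cH$ is
$(k,\eps)$-approximable over $\nu$.
\end{lemma}

\begin{proof}
Let $p=\sum_{j\le k}h_j$, so that $\|p\|\le1$ in $L^2(\nu_0)$. Each partial
derivative acts with norm at most $2(n+k)$ on the harmonic polynomials of degree
at most $k$ when $\nu_0=\sigma$, and with norm at most $\sqrt k$ on all
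polynomials of degree at most $k$ when $\nu_0=\gamma$. Taylor's formula gives
\[
|p([x]_b)-p(x)|\le\sum_{\alpha\ne0}2^{-b|\alpha|}\,|\partial^\alpha p(x)|/\alpha! .
\]
For $b\ge n+k$, the right side has norm at most
$\exp(2n(n+k)2^{-b})-1\le20/k\le\eps/(2\sqrt M)$. Passing from $\nu_0$ to $\nu$
multiplies norms by at most $\sqrt M$.
\end{proof}

\subsection{Affine maps}

Affine invariance lets us treat feature distributions that have no symmetry at
all. The extra input is that a linear map can carry out many translations
independently of one another.

\begin{lemma}\label{lem:directions}
Let $\cH$ be affine invariant with VC dimension at most $d$, and let $h\in\cH$.
Then $h=F\circ\pi_V$ almost everywhere, for a Borel $F\colon V\to\{0,1\}$ and a
subspace $V$ of dimension $r\le6d/n$. If $d\le n^2/8$, then $r\le2d/n$.
\end{lemma}

\begin{proof}
Let $V$ be the orthogonal complement of the space of vectors $w$ for which the
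distributional derivative $\partial_wh$ vanishes. Then $h$ has the stated form,
and we may assume $r=\dim V\ge1$.

Since $\partial_wh\ne0$ for all nonzero $w\in V$, there are test functions
$\psi_1,\dots,\psi_r$ such that the smooth map
$\Psi(w)=\bigl(\int h(x+w)\psi_i(x)\,dx\bigr)_{i\le r}$ from $V$ to $\R^r$ has
invertible derivative at $0$. So for $w,w'\in V$ near $0$,
\[
|w-w'|\le C_h|\Psi(w)-\Psi(w')|\le C_h'\,\gamma\bigl(h(\cdot+w)\ne h(\cdot+w')\bigr).
\]
Fix a countable dense set $W\subseteq V$. It follows that the translates
$h(\cdot+w)$ with $w\in W$ contain $\eta$-separated sets of size at least
$c_h\eta^{-r}$ for all small $\eta$.

Call $x$ \emph{stable} if it is a Lebesgue density point of $\{h=h(x)\}$. The
set $\Omega$ of those $x$ for which $x+w$ is stable for all $w\in W$ has full
measure. By Lemma~\ref{lem:haussler}, the translates restricted to $\Omega$ have
VC dimension at least $r$. So they shatter some $u_1,\dots,u_\ell\in\Omega$,
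where $\ell=\min\{r,\lfloor n/2\rfloor\}$.

We claim that $\cH$ shatters the points $x_{ij}=e_i+e_{\ell+j}$ for $i\le\ell$
and $j\le n-\ell$. Given labels $y_{ij}$, choose $w_j\in W$ with
$h(u_i+w_j)=y_{ij}$ for all $i$. The matrix $B$ with columns
$u_1,\dots,u_\ell,w_1,\dots,w_{n-\ell}$ sends $x_{ij}$ to a stable point with
label $y_{ij}$. Add to each column an independent uniform vector from the ball
of radius $\delta$. The new matrix $B'$ is almost surely invertible, and by
stability the probability that $h(B'x_{ij})=y_{ij}$ for all $i,j$ tends to $1$
as $\delta\to0$. This proves the claim.

Thus $\ell(n-\ell)\le d$, and so $\ell\le2d/n$. We always have $r\le3\ell$. If
$d\le n^2/8$, then $\ell\le n/4<\lfloor n/2\rfloor$, so $r=\ell$.
\end{proof}

The second half of the next proof is a quantitative form of the classical
argument that exponential moments make polynomials dense; see \cite{KW} for a
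general treatment.

\begin{theorem}\label{thm:affine}
Let $\cH$ be affine invariant with VC dimension at most $d$, let $\nu$ be
$M$-regular, and let $0<\eps\le1$. Then $\cH$ is $(k,\eps)$-approximable over
$\nu$ for every integer $k\ge\exp\bigl((2MK/\eps)^{CK^2}\bigr)$.
\end{theorem}

\begin{proof}
Put $T=2MK/\eps\ge2$. Fix $h\in\cH$ and $b\ge n+k$, and take $F,V,r$ from
Lemma~\ref{lem:directions}. We may assume $1\le r\le6K$, and we identify $V$ with
$\R^r$. For $x\sim\nu$, put $y=\pi_Vx$ and $\tilde y=\pi_V[x]_b$. Then
$|y-\tilde y|\le2^{-k}$, and $h(x)=F(y)$ almost surely because $\nu$ has a
density.

\emph{Step 1: smoothing $F$.} Let $R=M\sqrt r\log(32r/\eps^2)$, so that
$1\le R\le T^C$. By condition (i), $\Pr(|y|>R)\le\eps^2/16$. By condition (ii),
on the ball of radius $R$ the law of $y$ is at most $\Lambda$ times
$\gamma_R=N(0,R^2I)$, where $\Lambda=e^{1/2}(\sqrt{2\pi}MrR)^r\le T^{CK}$. Define
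\[
F_1(v)=\E\,F(v\cos\theta+Rz\sin\theta),\qquad z\sim N(0,I_r).
\]
Then $F_1$ takes values in $[0,1]$ and is $(1/\theta)$-Lipschitz. Since $F$ is
Boolean, $\int|F-F_1|\,d\gamma_R$ is the noise sensitivity at angle $\theta$ of
$h(R\,\cdot)\in\cH$. By Theorem~\ref{thm:noise}, it is at most
$\eps^2/(16\Lambda)$ if we take $\theta=T^{-C_1K^2}$ with $C_1$ large.

Let $F_2$ be $F_1$ multiplied by a $1$-Lipschitz cutoff with values in $[0,1]$
that equals $1$ on the ball of radius $R$ and vanishes outside the ball of
radius $R+1$. Then $F_2$ is $(2/\theta)$-Lipschitz and
$\E(F(y)-F_2(y))^2\le\eps^2/8$. Let $F_3$ be the convolution of $F_2$ with
$N(0,s^2I)$, where $s=\eps\theta/(16\sqrt r)$. It is $(2/\theta)$-Lipschitz and
uniformly within $\eps/8$ of $F_2$. Our bound on $k$ gives
$2^{1-k}/\theta\le\eps/4$, so
\begin{equation}\label{eq:F3}
\bigl(\E(h(x)-F_3(\tilde y))^2\bigr)^{1/2}\le\eps/\sqrt8+\eps/8+\eps/4\le3\eps/4 .
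\end{equation}
By Fourier inversion,
\begin{equation}\label{eq:fourier}
F_3(v)=\E_\xi\bigl[a(\xi)e^{i\ip\xi v}\bigr],\qquad
\xi\sim N(0,s^{-2}I),\qquad|a(\xi)|\le B:=(4R/s)^r .
\end{equation}

\emph{Step 2: approximating $F_3$.} Work in $L^2$ of the law of $\tilde y$. Let
$p$ be the orthogonal projection of $F_3$ onto the polynomials of degree at most
$k$, and put $G=F_3-p$, so that $\|G\|\le1$. Define
$\Phi(\xi)=\E\,G(\tilde y)e^{i\ip\xi{\tilde y}}$. For a unit vector $u$ we have
$\E\exp(|\ip u{\tilde y}|/M)\le4$. So $t\mapsto\Phi(tu)$ is holomorphic and, by
Cauchy--Schwarz, bounded by $2$ on the strip $|\operatorname{Im}t|<1/(2M)$. It
vanishes to order at least $k$ at $0$, because $G$ is orthogonal to polynomials
of degree at most $k$. The map $t\mapsto\tanh(\pi Mt/2)$ takes the strip
conformally onto the unit disc, so the Schwarz lemma gives, for real $\xi$,
\[
|\Phi(\xi)|\le2\tanh^k(\pi M|\xi|/2)\le2\exp\bigl(-ke^{-\pi M|\xi|}\bigr).
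\]
Also $|\Phi(\xi)|\le1$. By \eqref{eq:fourier}, for any $L>0$,
\[
\|G\|^2=\ip G{F_3}\le B\,\E_\xi|\Phi(\xi)|
\le2B\exp\bigl(-ke^{-\pi ML}\bigr)+2rB\exp\bigl(-L^2s^2/(2r)\bigr).
\]
Here $1/s\le T^{CK^2}$ and $\log B\le CK^3\log T$. The second term is therefore
at most $\eps^2/32$ for $L=T^{C_2K^2}$ with $C_2$ large. Our bound on $k$ makes
the first term at most $\eps^2/32$ as well. So $\|G\|\le\eps/4$, and by
\eqref{eq:F3} the polynomial $p\circ\pi_V$ is as required.
\end{proof}

For affine invariant classes we can also sharpen the exponent in
Theorem~\ref{thm:noise}. Halfspaces have $d=n+1$, and those through the origin
have $\NS_\theta=\theta/\pi$. So the coefficient of $n/d$ below cannot be
increased.

\begin{proposition}\label{prop:sharp}
If $\cH$ is affine invariant with VC dimension at most $d\le n^2/8$, then
$\NS_\theta(h)\le480\,\theta^{\,n/d-4/n}$ for all $h\in\cH$ and $0<\theta\le1$.
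\end{proposition}

\begin{proof}
Take $F,V,r$ from Lemma~\ref{lem:directions}. We may assume
$1\le r\le2d/n\le n/4$, in which case $\NS_\theta(h)>0$. Put $s=\sin\theta$, and
fix an $s$-net of the unit sphere of $V$ with at most $(3/s)^r$ points. If
$\|\pi_Vg\pi_V\|_{\mathrm{op}}>\cos\theta$, then some net point $x$ has
$|\pi_{V^\perp}gx|\le2s$. For $y\sim\sigma$, \cite[Lemma~2.2]{DG} gives
\[
\Pr(|\pi_{V^\perp}y|\le t)\le\bigl(et^2n/(n-r)\bigr)^{(n-r)/2}\le(2t)^{n-r}.
\]
So such $g$ have measure at most $(3/s)^r(4s)^{n-r}\le4^n\theta^{n-2r}$.

Choosing greedily, we find at least $4^{-n}\theta^{-(n-2r)}$ rotations $g_i$
with $\|\pi_Vg_ig_j^{-1}\pi_V\|_{\mathrm{op}}\le\cos\theta$ for $i\ne j$. By
\eqref{eq:hermite} applied to $F$, the hypotheses $h\circ g_i$ are
$\NS_\theta(h)$-separated under $\gamma$. Lemma~\ref{lem:haussler} gives
$\NS_\theta(h)\le30\cdot4^{n/d}\theta^{(n-2r)/d}$. Finally, $n/d\le2$ and
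$2r/d\le4/n$.
\end{proof}

\section{Computability of learners}\label{sec:bounds}

\subsection{Upper bounds}

The following analysis is that of \cite{KKMS}, adapted to rounded features.

\begin{lemma}\label{lem:regression}
Let $k\ge1$ and $\eps,\delta\in(0,1)$, and suppose that $\cH$ is
$(k,\eps/8)$-approximable over the feature marginal of $\cD$. If
\begin{equation}\label{eq:m}
m\ge\binom{n+k}{k}^2+\frac{C}{\eps^4\delta},
\end{equation}
then with probability at least $1-\delta$, the learner $A_{\mathrm{reg}}$ run on
$m$ examples has error at most $\inf_{h\in\cH}L_\cD(h)+\eps$.
\end{lemma}

\begin{proof}
Write $L^*$ for the infimum, and fix $h\in\cH$ with $L_\cD(h)\le L^*+\eps/8$.
Since $m\ge n+k$, there is a polynomial $p$ of degree at most $k$ with
$\E(h(x)-p([x]_m))^2\le(\eps/8)^2$. The variable $|p([x]_m)-y|$ has mean at most
$L^*+\eps/4$ and second moment at most $2$. By Chebyshev's inequality, its
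sample mean is at most $L^*+\eps/2$ with probability at least $1-\delta/2$. The
learner uses degree at least $k$, so the same bound holds for its polynomial
$q$.

For $t$ uniform in $[0,1]$, any real $v$, and $y\in\{0,1\}$, we have
$\Pr(\one[v>t]\ne y)\le|v-y|$. So the best threshold has empirical error at most
$L^*+\eps/2$. The possible outputs of the learner form a class of VC dimension
at most $\sqrt m$ on the countable set of rounded points. By
Lemma~\ref{lem:uniform}, with probability at least $1-\delta/2$ their true and
empirical errors all differ by at most $\eps/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cH$ have VC dimension at most $d$, and let $M\ge1$. In each of the
following cases, the computable learner $A_{\mathrm{reg}}$ agnostically learns
$\cH$ with the sample bound \eqref{eq:m}.
\begin{enumerate}
\item[(a)] $\cH$ is rotation invariant, the feature distributions are those with
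$\nu\le M\sigma$, and $k=\lceil(2M/\eps)^{CK}\rceil$.
\item[(b)] $\cH$ is motion invariant, the feature distributions are those with
$\nu\le M\gamma$, and $k=\lceil(2M/\eps)^{CK}\rceil$.
\item[(c)] $\cH$ is affine invariant, the feature distributions are the
$M$-regular ones, and $k=\lceil\exp((2MK/\eps)^{CK^2})\rceil$.
\end{enumerate}
In particular, it has a computable sample function. For bounded $K$, $M$, and
$1/\eps$, its sample size and running time are polynomial in $n$ and $1/\delta$.
In cases \textup{(a)} and \textup{(b)}, for fixed $n$ and $d$, they are
polynomial in $M$, $1/\eps$, and $1/\delta$.
\end{theorem}

\begin{proof}
The class is $(k,\eps/8)$-approximable. In case (a) this follows from
Corollary~\ref{cor:sphere} and Lemma~\ref{lem:round}, in case (b) from
Theorem~\ref{thm:noise} and Lemma~\ref{lem:round}, and in case (c) from
Theorem~\ref{thm:affine}. So Lemma~\ref{lem:regression} applies. Rounding $\eps$
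and $\delta$ down to powers of $2$ and taking integer upper bounds gives a
computable sample function. The remaining claims follow from
$\binom{n+k}k\le\min\{(n+1)^k,(k+1)^n\}$.
\end{proof}

\begin{remark}
By Example~\ref{ex:regular}, case (c) covers all isotropic log-concave
distributions with one value of $M$. Any log-concave density can be brought into
the position of that example, with probability $1-\delta$, by a rational affine
map computed from the empirical mean and covariance of
$\operatorname{poly}(n,1/\delta)$ further examples. (Chebyshev's inequality
suffices, as standardized fourth moments are bounded.) This map leaves $\cH$
unchanged, so the guarantee extends to all log-concave densities. The extended
procedure halts almost surely rather than always, and the number of bits it
reads depends on the mean and covariance.
\end{remark}

On the sphere, the VC bound can be replaced by learnability under the uniform
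distribution at a single accuracy.

\begin{theorem}\label{thm:samples}
Let $\cH$ be rotation invariant, $M\ge1$, and $0<\eps<1$. Suppose that some
learner, not necessarily computable, achieves error less than $2^{-12}\eps^2/M$
with probability at least $1/2$ from $m_0$ uniform examples labeled by any
$h\in\cH$. Then the conclusion of Lemma~\ref{lem:regression} holds for every
$\cD$ with feature marginal $\nu\le M\sigma$, with
\[
k=\bigl\lceil CM\eps^{-2}\,2^{32m_0/n}\bigr\rceil .
\]
In particular, rotation invariant classes that are learnable under $\sigma$ from
$O(n)$ examples at each fixed accuracy are agnostically learnable under $\sigma$
in polynomial time at each fixed accuracy.
\end{theorem}

\begin{proof}
Put $\eps_0=\eps/(32\sqrt M)$, so that the assumed error bound is $\eps_0^2/4$.
By Lemma~\ref{lem:BI}, Corollary~\ref{cor:sphere} applies with accuracy $\eps_0$
and $N=2^{m_0+1}$. So $\|h-\Pi_kh\|\le\eps/(16\sqrt M)$ for all $h\in\cH$, and
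$\cH$ is $(k,\eps/8)$-approximable by Lemma~\ref{lem:round}.
\end{proof}

\subsection{Lower bounds}

\subsubsection{Classes without symmetry}

Restricting the feature distribution is not what makes these classes computably
learnable. We show this by adapting the diagonalizations of
\cite{Sterkenburg,DelleRose}. As in \cite{AADFT}, a computable presentation of
$\cH$ with index space $\N^2$ is a computable map $\N^2\times\cX_n\to\{0,1\}$
whose sections are the members of $\cH$.

\begin{proposition}
There is a computably presented class of VC dimension at most $1$ on $\cX_n$
that no computable learner agnostically learns over $\{\gamma\}$ with a
computable sample function.
\end{proposition}

\begin{proof}
List all pairs $(A_e,m_e)$ of programs for a learner and for a sample bound at
rational arguments. Let $R_e=\{x:e<x_1<e+1\}$ and $\rho_e=\gamma(R_e)$, and
compute a rational $\eps_e\in(0,\rho_e/16)$. Requirement $e$ waits for
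$m_e(\eps_e,1/8)$ to return a value $s\ge1$, and then cuts $R_e$ into $2s$ slabs
of equal width. It searches for a union of slabs, with indicator $h$, such that
$A_e$ trained on $s$ Gaussian examples labeled by $h$ has expected error greater
than $\rho_e/5$ within $R_e$. This condition is semidecidable, as it is a strict
lower bound on the Gaussian measure of an effectively open set. Let the
hypothesis with index $(e,t)$ be the first such $h$ if it is found within $t$
steps, and $0$ otherwise. This is a computable presentation. Distinct hypotheses
have disjoint supports, so the VC dimension is at most $1$.

Suppose that $A_e$ learns the class with sample function $m_e$. Each slab has
measure at most $1/(2s)$, so it is missed by the sample with probability at
least $1/2$. For a uniformly random union of slabs, the expected error within
$R_e$ is therefore at least $\rho_e/4$, and the search succeeds. For the
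resulting $h$, however, the learning guarantee bounds that expected error by
$\eps_e+\rho_e/8<\rho_e/5$, a contradiction.
\end{proof}

\subsubsection{Superlinear VC dimension}

At fixed accuracy, Theorem~\ref{thm:main}(b) gives time $n^{2^{O(K)}}$. We show
that the double exponential is necessary in the statistical query model
\cite{Kearns}. There an algorithm submits functions $\psi(x,y)\in[-1,1]$ and
receives their expectations up to an adversarial error, called the tolerance.
The hard functions are those of \cite{DKZ}, and the counting argument is that of
\cite{Szorenyi}.

\begin{theorem}\label{thm:SQ}
Let $Cn\le d\le n\log n$. There is an affine invariant class of VC dimension at
most $d$ with the following property. Any statistical query algorithm that
learns it to error $1/4$ with probability $1/2$, in the realizable case under
$\gamma$, either makes $\exp(c\sqrt n)$ queries or uses a tolerance below
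$n^{-2^{cd/n}}$.
\end{theorem}

\begin{proof}
Let $\ell=\lfloor2^{c_0d/n}\rfloor$ for a small absolute $c_0$. Then
$\ell\le n^{1/4}$, and by the choice of $C$ both $\ell$ and $n$ are large. The
Hobby--Rice theorem \cite{HR} says that any $\ell$ integrable functions on an
interval are orthogonal to some $\pm1$-valued step function with at most $\ell$
jumps. After a change of variable, it gives such a step function $\varphi$ on
$\R$ that is orthogonal, under the Gaussian weight, to all polynomials of degree
less than $\ell$. Take $\varphi$ right-continuous and use labels $\pm1$. Our
class consists of the maps $x\mapsto\varphi(\ip wx+b)$ with $w\ne0$.

The labels of $s>n$ points are determined by $s\ell$ affine inequalities in
$(w,b)\in\R^{n+1}$, so they form at most $(es\ell/(n+1))^{n+1}$ patterns. The VC
dimension is therefore $O(n\log\ell)$, which is at most $d$ when $c_0$ is small.

By random choice, there are $\exp(c_1\sqrt n)$ unit vectors $w$ whose pairwise
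inner products are at most $n^{-1/4}$ in absolute value. By \eqref{eq:hermite},
the targets $f_w(x)=\varphi(\ip wx)$ have pairwise correlations at most
$n^{-\ell/4}$ in absolute value. Put $\tau=2n^{-\ell/8}<1/2$. If $\|\psi\|\le1$
and $|\ip\psi{f_w}|>\tau$ for $t$ of these targets, then with suitable signs
\[
t^2\tau^2\le\Bigl\|\sum\pm f_w\Bigr\|^2\le t+t^2n^{-\ell/4},
\]
and so $t\le n^{\ell/4}$.

Suppose that an algorithm makes at most $q$ queries, each of tolerance at least
$\tau$. Write a query as $\psi_0(x)+y\psi_1(x)$, and let the oracle answer
$\E\psi_0$ whenever this is within the tolerance. Fix the random bits, and
consider the run in which every answer is $\E\psi_0$. This is the actual run for
all but $qn^{\ell/4}$ targets, and its output has error at most $1/4$ for at
most $n^{\ell/4}$ targets. Averaging over the random bits gives
$(q+1)n^{\ell/4}\ge\frac12\exp(c_1\sqrt n)$. Hence $q\ge\exp(c\sqrt n)$, while
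$\tau\le n^{-2^{cd/n}}$ for small $c$.
\end{proof}

\begin{remark}
The upper bounds have no analogue on the discrete cube. Parities and their
negations form a class of VC dimension $n+1$ that is invariant under all
symmetries of $\{0,1\}^n$, yet is exponentially hard for statistical queries
under the uniform distribution \cite{Kearns}. The assumption $n\ge3$ is also
needed in Corollary~\ref{cor:sphere}. On the circle, the rotations of
$\one[\sin(j\varphi)>0]$ have VC dimension $2$ for every $j$, but are orthogonal
to all nonconstant harmonics of degree less than $j$.
\end{remark}

\end{document}
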